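\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\a{\alpha}
\def\d{\delta}
\def\e{\varepsilon}
\def\f{\varphi}
\def\pa{\partial}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf When is a sophisticated agent wise?\\ A recurrence criterion for feedback strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the equilibrium of a time inconsistent stochastic control problem is Pareto optimal for the agent's selves, within a class of bounded feedback strategies. The cost is given by a finite dimensional backward system with smooth bounded data and nondegenerate noise, and the equilibrium is assumed smooth, interior and strict. Under two rank conditions, Pareto optimality forces an explicit vector field to be a gradient. When its potential has bounded time derivatives, the equilibrium is Pareto optimal if and only if an associated diffusion is recurrent. In particular, the equilibrium of the standard time inconsistent regulator is Pareto optimal in dimensions one and two, and is strictly dominated in all higher dimensions. In a Black--Scholes market, the equilibrium mean variance portfolio is Pareto optimal among bounded Lipschitz feedbacks when risk aversion is constant, and is strictly dominated when risk aversion is inversely proportional to wealth.
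\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, equilibrium strategy, Pareto optimality, recurrence, Stein's paradox, mean variance problem.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 49L20, 60J60, 91G10

\section{Introduction}

An agent with time inconsistent preferences is called sophisticated if she follows an equilibrium of the game among her selves. The idea is due to Strotz \cite{Strotz}. For the continuous time theory see e.g. Ekeland-Lazrak \cite{EL}, Yong \cite{Yong}, Bj\"ork-Khapko-Murgoci \cite{BKM}, and Hern\'andez-Possama\"i \cite{HP}. Zhang \cite{Zhang} argued that a good strategy ought to be Pareto optimal as well as time consistent, and gave a deterministic example in which every self before the terminal time prefers one and the same control to the unique equilibrium. This leaves open the question of which equilibria pass the test.

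In this paper we answer the question for a class of Markovian problems. The selves are the pairs $(t,x)$ of time and state, the strategies are bounded feedbacks $\a(t,x)$, and the cost $J(t,x,\a)$ comes from a stochastic version of the backward system in \cite{Zhang}. Both drift and volatility may be controlled, and the noise is nondegenerate. Given a smooth, interior and strict equilibrium $\a^*$, we ask whether some $\a$ satisfies
\begin{equation}\label{Pareto}
J(t,x,\a)\le J(t,x,\a^*)\quad\mbox{for all }(t,x),\quad\mbox{with strict inequality somewhere.}
\end{equation}
Under two rank conditions we attach to $\a^*$ an explicit vector field $\omega(t,x)$, and prove the following. If $\a^*$ is Pareto optimal, then $\omega=\nabla U$ for a potential $U$. If there is a potential and it has bounded time derivatives, then
\begin{equation}\label{criterion}
\a^*\mbox{ is Pareto optimal}\quad\Longleftrightarrow\quad d\xi_s=\nabla U(0,\xi_s)\,ds+\sqrt2\,dW_s\ \mbox{ is recurrent.}
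\end{equation}
For periodic problems, and for scalar problems in which $\omega$ stays away from zero at infinity, we obtain necessary and sufficient conditions with no restriction on the time derivatives of $U$.

The simplest case is the regulator of \cite{BKM}, taken in $\R^d$, where each self wants to end near her own position:
\begin{equation}\label{regulator}
dX_s=\a(s,X_s)\,ds+dW_s,\qquad J(t,x,\a)=\E_{t,x}\Big[\frac12\int_t^T|\a(s,X_s)|^2ds+\frac\gamma2|X_T-x|^2\Big].
\end{equation}
For all $\gamma,T>0$, the equilibrium $\a^*\equiv0$ is Pareto optimal among bounded Borel feedbacks exactly when $d\le2$. Note that \eqref{regulator} consists of $d$ unrelated scalar problems. Thus the agent is wise when she faces one or two of them, but with three, all her selves before $T$ gain from a strategy which couples them. The criterion also separates two standard mean variance models. The equilibrium of Basak-Chabakauri \cite{BC} in a Black--Scholes market is Pareto optimal among bounded Lipschitz feedbacks, while that of Bj\"ork-Murgoci-Zhou \cite{BMZ} is strictly dominated.

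That equilibria can be inefficient is classical in discrete time savings models, see Phelps-Pollak \cite{PP} and Goldman \cite{Goldman}. In continuous time, besides \cite{Zhang}, the paper \cite{EL} compares equilibria with one another, and Possama\"i-Rodriguez Polo \cite{PR} compares the initial costs of the equilibrium and the naive strategy for the scalar regulator. We know of no earlier criterion of the type \eqref{criterion}. Its positive half is perhaps the more surprising one: under our rank conditions $\a^*$ is optimal for no self before $T$, and yet in the recurrent case every departure from it hurts some self.

The model for our result comes from statistics. The threshold $d=3$ is that of Stein \cite{Stein} and James-Stein \cite{JS}, and \eqref{criterion} is a counterpart of the theorem of Brown \cite{Brown} relating admissibility of estimators to recurrence. We borrow two ideas from that literature: the use of a sequence of finite priors to prove admissibility, due to Blyth \cite{Blyth}, and the use of a differential inequality to find improvements, cf. \cite{Brown88}. The efficiency criterion of Cass \cite{Cass} in growth theory is of a similar nature. These theorems do not apply here, because the strategy changes the law of the state and $J$ need not be convex in the feedback. Our main tool is a weighted inequality on short time intervals, Proposition \ref{prop-key}, which we propagate backward in time.

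We should point out the limits of the results. The existence of a smooth equilibrium is assumed in the general theorems and verified in the examples. Nothing is claimed about unbounded or path dependent competitors. Potentials with unbounded time derivatives are treated only in the two classes mentioned above.

Section \ref{sect-criterion} states the main theorems and Section \ref{sect-examples} applies them. Sections \ref{sect-optimal} and \ref{sect-dominated} contain their proofs. In Section \ref{sect-inconsistent} we check that the problems with a Pareto optimal equilibrium are indeed time inconsistent.

\section{The criterion}\label{sect-criterion}

Let $Q:=[0,T]\times\R^d$. We write $C_b^\infty$ for the smooth functions which are bounded together with all their derivatives, $\nabla$ for the derivative in $x$, and, pointwise,
\[
|v|_1:=|v|+|\nabla v|,\qquad |v|_2:=|v|_1+|\nabla^2v|+|\pa_tv|.
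\]
Fix a compact set $K\subset\R^m$. The state equation and its generator are
\begin{equation}\label{X}
dX_s=b(s,X_s,\a(s,X_s))\,ds+\sigma(s,X_s,\a(s,X_s))\,dW_s,\qquad L^a:=\tfrac12\tr\big(\sigma\sigma^\top\nabla^2\big)+b\cdot\nabla .
\end{equation}
The set $\cA$ of strategies consists of the Borel maps $\a:[0,T)\times\R^d\to K$. If $\sigma$ depends on the control, we also require $\a$ to be uniformly continuous on each $[t_i,t_{i+1})\times\R^d$, for some finite partition of $[0,T]$ depending on $\a$. The cost $J^\a=J(\cdot,\cdot,\a)$ and an auxiliary function $u^\a:Q\to\R^n$ are defined by
\begin{equation}\label{system}
\begin{aligned}
&\pa_tu^\a+L^\a u^\a+f(t,x,u^\a,\nabla u^\a,\a)=0,&& u^\a(T,\cdot)=g,\\
&\pa_tJ^\a+L^\a J^\a+c(t,x,\a)J^\a+\ell(t,x,u^\a,\nabla u^\a,\a)=0,&& J^\a(T,\cdot)=\psi .
\end{aligned}
\end{equation}
Thus $Y^1_s:=u^\a(s,X_s)$ and $Y^2_s:=J^\a(s,X_s)$ solve a triangular backward system, as in \cite{Zhang}. The time inconsistency comes from the dependence of $\ell(t,x,y,z,a)$ on $(y,z)\in\R^n\times\R^{n\times d}$. See Karnam-Ma-Zhang \cite{KMZ} for the scope of such formulations.

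The following assumption is in force throughout, with a constant $\kappa>0$.

\begin{assum}\label{assum-standing}
(i) The functions $b,\sigma,c,f,\ell,g,\psi$ are smooth, and they and all their derivatives are bounded when $(y,z,a)$ stays in a bounded set. For $a\in K$, $f$ is uniformly Lipschitz in $(y,z)$ and $\sigma\sigma^\top\ge\kappa I_d$.

(ii) There is $\a^*\in C_b^\infty$, with values in a compact subset of the interior of $K$, such that $u^*:=u^{\a^*}$ and $J^*:=J^{\a^*}$ are in $C_b^\infty$, and
\[
H(t,x,a):=L^aJ^*+c(t,x,a)J^*+\ell(t,x,u^*,\nabla u^*,a)
\]
satisfies $H(t,x,a)\ge H(t,x,\a^*(t,x))+\kappa|a-\a^*(t,x)|^2$ on $Q\times K$.
\end{assum}

Part (ii) says that $\a^*$ comes from a smooth solution of the extended HJB system, with a strict minimizer.

We use the following standard facts, see Stroock-Varadhan \cite{SV} and Krylov \cite{Krylov80,Krylov08}. Let $\cS$ be the space of bounded continuous functions on $Q$ whose $W^{1,2}_p$ norms on $(0,T)\times\{|x-x_0|<1\}$ are bounded in $x_0$, for each $p<\infty$. Such functions have bounded gradient. For $\a\in\cA$, equation \eqref{X} is weakly well posed. A linear equation $(\pa_t+L^\a+c^\a)\f+F=0$, with $c^\a:=c(\cdot,\cdot,\a)$, bounded Borel $F$ and terminal value in $C_b^\infty$, has a unique solution in $\cS$, given by the Feynman--Kac formula. By the $W^{1,2}_p$ estimate and Sobolev embedding, if $\f\in\cS$ and $\f(t_0,\cdot)=0$, then
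\begin{equation}\label{gradient}
|\f|_1(t,x)\le C_\a(t_0-t)^{1/4}\,\|(\pa_t+L^\a)\f\|_{L^\infty([t,t_0]\times\R^d)},\qquad t<t_0 .
\end{equation}
By Picard iteration, \eqref{system} has a unique solution in $\cS$.

We now introduce the objects in the criterion. With all derivatives evaluated at $(y,z,a)=(u^*,\nabla u^*,\a^*)(t,x)$, set
\begin{equation}\label{ABN}
A:=\pa_z\ell\in\R^{n\times d},\qquad \beta_i:=\pa_{y_i}\ell-\sum_{j=1}^d\pa_{x_j}A_{ij},\qquad N:=\pa_a\big(L^au^*+f\big)\in\R^{n\times m}.
\end{equation}
These are $C_b^\infty$ functions of $(t,x)$. The linearization of $\ell$ in $u$ is the first order operator
\[
Dv:=\pa_y\ell\cdot v+\sum_{i,j}A_{ij}\pa_{x_j}v_i=\dv(A^\top v)+\beta\cdot v .
\]

For $\a\in\cA$, denote $h:=\a-\a^*$, $v:=u^\a-u^*$ and $w:=J^\a-J^*$. Subtracting the systems for $\a$ and $\a^*$, we get
\begin{equation}\label{vw}
|(\pa_t+L^\a)v|\le C(|h|+|v|_1),\qquad (\pa_t+L^\a+c^\a)w+G=0,
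\end{equation}
where, omitting $(t,x)$,
\[
G:=H(\a)-H(\a^*)+\ell(u^\a,\nabla u^\a,\a)-\ell(u^*,\nabla u^*,\a).
\]
Since $\pa_aH(\a^*)=0$, Taylor's formula gives, with $C$ depending only on the data and a bound for $|v|_1$,
\begin{equation}\label{G}
\kappa|h|^2-C\big(|h||v|_1+|v|_1^2\big)\le G-Dv\le C\big(|h|^2+|v|_1^2\big).
\end{equation}
Moreover,
\begin{equation}\label{FK}
w(t,x)=\E_{t,x}\int_t^T\Gamma_s\,G(s,X_s)\,ds,\qquad \Gamma_s:=\exp\Big(\int_t^sc^\a(r,X_r)\,dr\Big).
\end{equation}
If $\a=\a^*$ a.e. on $[t_0,T]\times\R^d$, then $v$ and $w$ vanish there. By \eqref{gradient} and \eqref{vw} we then have $|v|_1\le C(t_0-t)^{1/4}$ for $t<t_0$ close to $t_0$, and so
\begin{equation}\label{Gshort}
G\ge\kappa|h|^2-C(t_0-t)^{1/4}.
\end{equation}

\begin{prop}
$\a^*$ is an equilibrium: for all $\a\in\cA$, $t<T$ and $x\in\R^d$,
\[
\liminf_{\d\downarrow0}\frac1\d\big[J(t,x,\a^\d)-J(t,x,\a^*)\big]\ge0,\qquad \a^\d:=\a{\bf 1}_{[0,t+\d)}+\a^*{\bf 1}_{[t+\d,T]}.
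\]
\end{prop}
\begin{proof}
Apply \eqref{Gshort} to $\a^\d$ with $t_0=t+\d$. The constant does not depend on $\d$, because $\a^\d=\a$ before $t_0$. By \eqref{FK} the bracket is at least $-C\d^{5/4}$.
\end{proof}

\begin{defn}
A strategy $\a\in\cA$ \emph{dominates} $\a^*$ if \eqref{Pareto} holds, and \emph{strictly dominates} $\a^*$ if $J^\a<J^*$ on all of $[0,T)\times\R^d$. We call $\a^*$ \emph{Pareto optimal} if no $\a\in\cA$ dominates it. We call it \emph{strongly Pareto optimal} if, for all $\tau<T$ and $\a\in\cA$, the inequality $J^\a\le J^*$ on $[\tau,T]\times\R^d$ implies $\a=\a^*$ a.e. on $[\tau,T]\times\R^d$.
\end{defn}

\begin{defn}
A \emph{potential} is a smooth function $U:Q\to\R$ with $\nabla U\in C_b^\infty$ and
\[
A\nabla U=\beta .
\]
It is \emph{regular} if also $\pa_tU\in C_b^\infty$. A regular potential is \emph{recurrent} or \emph{transient} according as the diffusion $\xi$ in \eqref{criterion} is.
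\end{defn}

Write $U_0:=U(0,\cdot)$. We recall the classical description of recurrence by capacities, see Fukushima-Oshima-Takeda \cite{FOT} and Grigor'yan \cite{Grigoryan}. The diffusion $\xi$ is recurrent if and only if there exist $\rho_j\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{rec}
\rho_j=1\ \mbox{ on }\{|x|\le j\},\qquad \int|\nabla\rho_j|^2e^{U_0}dx\to0 .
\end{equation}
Otherwise some ball has positive capacity, and its capacitary function $\Phi\in H^1_{loc}(\R^d)$ satisfies
\begin{equation}\label{trans}
0\le\Phi\le1,\qquad 0<\int|\nabla\Phi|^2e^{U_0}dx<\infty,\qquad \dv(e^{U_0}\nabla\Phi)\le0\ \mbox{ weakly}.
\end{equation}
For a regular potential $U-U_0$ is bounded, so by \eqref{rec} the choice of time $0$ plays no role.

\begin{assum}\label{assum-rank}
$A^\top A\ge\kappa I_d$ and $NN^\top\ge\kappa I_n$ on $Q$.
\end{assum}

The first condition says that the cost is sensitive to the variation of $u$ in every direction of the state space. The second says that the control can move every component of $u$. Together they require $d\le n\le m$. Under this assumption we set
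\[
\omega:=(A^\top A)^{-1}A^\top\beta\in C_b^\infty(Q;\R^d).
\]
Every potential satisfies $\nabla U=\omega$. A potential exists if and only if $\beta=A\omega$ and $\pa_{x_i}\omega_j=\pa_{x_j}\omega_i$ for all $i,j$. The first of these conditions is automatic when $n=d$.

\begin{thm}\label{thm-main}
Let Assumptions \ref{assum-standing} and \ref{assum-rank} hold.

(i) If there is no potential, then $\a^*$ is dominated.

(ii) If there is a regular transient potential, then $\a^*$ is strictly dominated.

(iii) If there is a regular recurrent potential, then $\a^*$ is strongly Pareto optimal.

\noindent In (i) and (ii) the dominating strategy can be taken smooth and arbitrarily close to $\a^*$ in the uniform norm. Part (iii) holds without Assumption \ref{assum-rank}.
\end{thm}

The three cases are exhaustive if, for instance, $\sup_t|\pa_t^k\omega(t,x)|=O(|x|^{-2})$ for each $k\ge1$. Indeed, integration along rays then shows that a potential normalized by $U(t,0)=0$ is regular. The next theorem needs no such condition.

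\begin{thm}\label{thm-two}
Let Assumptions \ref{assum-standing} and \ref{assum-rank} hold.

(i) Suppose $A$ and $\beta$ are $\mathbb Z^d$-periodic in $x$. Then $\a^*$ is Pareto optimal if and only if $d\le2$ and there is a periodic potential.

(ii) Suppose $d=n=1$ and $|\omega(t,x)|\ge\kappa_0>0$ for all $t$ and all $|x|\ge r_0>0$. If $x\,\omega(t,x)<0$ for all such $(t,x)$, then $\a^*$ is strongly Pareto optimal. Otherwise $\a^*$ is strictly dominated.
\end{thm}

Before proving the theorems, we show what they give in some standard models.

\section{Three examples}\label{sect-examples}

\begin{prop}\label{prop-regulator}
In problem \eqref{regulator}, with $\gamma>0$, the equilibrium $\a^*\equiv0$ is strongly Pareto optimal among all bounded Borel feedbacks if $d\le2$, and is strictly dominated if $d\ge3$.
\end{prop}
\begin{proof}
Let $K$ be any closed ball centered at $0$, and $u(t,x):=\E_{t,x}[X_T-x]$. By It\^o's formula,
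\[
X_T-x=u(t,x)+\int_t^T(I_d+\nabla u)\,dW_s,\qquad |u(t,x)|^2=\E_{t,x}\int_t^T\big(2\a\cdot u-|\nabla u|^2\big)ds .
\]
Hence $\E_{t,x}|X_T-x|^2=\E_{t,x}\int_t^T(2\a\cdot u+2\dv u+d)\,ds$. So the problem has the form \eqref{system} with
\[
b=f=a,\quad\sigma=I_d,\quad c=\psi=0,\quad g=0,\quad \ell=\tfrac12|a|^2+\gamma\big(a\cdot y+\tr z+\tfrac d2\big).
\]
Assumption \ref{assum-standing} holds with $\a^*=0$, $u^*=0$ and $J^*=\gamma d(T-t)/2$. We have $A=\gamma I_d$, $\beta=0$ and $N=I_d$. Thus $U=0$ is a regular potential and $\xi$ is a multiple of Brownian motion. Now apply Theorem \ref{thm-main}.
\end{proof}

For $d\ge3$ the improvement is explicit and of James--Stein type. The function $v:=-(T-t)^2x/(1+|x|^2)$ satisfies $\dv v\le-(T-t)^2/(1+|x|^2)$, so by Proposition \ref{prop-improve} below
\[
\hat\a:=-\e\,(I_d+\e\nabla v)^{-1}\big(\pa_tv+\tfrac12\Delta v\big)
\]
strictly dominates $\a^*$ for small $\e>0$.

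We next consider a Black--Scholes market with zero interest rate and market price of risk $\theta\in\R^m\setminus\{0\}$. With constant risk aversion $\gamma>0$, the wealth and the cost are
\begin{equation}\label{MV}
dX_s=\a(s,X_s)\cdot(\theta\,ds+dW_s),\qquad J(t,x,\a)=\tfrac\gamma2\Var_{t,x}(X_T)-\E_{t,x}[X_T-x].
\end{equation}

\begin{prop}
In problem \eqref{MV}, the equilibrium $\a^*\equiv\theta/\gamma$ of \cite{BC} is strongly Pareto optimal among all bounded Lipschitz feedbacks $\a:[0,T]\times\R\to\R^m$.
\end{prop}
\begin{proof}
First let $K$ be a closed ball centered at $\theta/\gamma$ and not containing $0$. With $u:=\E_{t,x}[X_T-x]$ we have $\Var_{t,x}(X_T)=\E_{t,x}\int_t^T|\a|^2(1+\pa_xu)^2ds$. So \eqref{system} holds with $d=n=1$, $c=g=\psi=0$ and
\[
b=f=\theta\cdot a,\qquad\sigma=a^\top,\qquad \ell=-\theta\cdot a+\tfrac\gamma2|a|^2(1+z)^2 .
\]
Here $u^*$ and $J^*$ do not depend on $x$, Assumption \ref{assum-standing} holds, $A=|\theta|^2/\gamma$ and $\beta=0$. Theorem \ref{thm-main}(iii), with $U=0$, gives the claim within $\cA$.

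Now let $\a$ be bounded and Lipschitz, with $J^\a\le J^*$ on $[\tau,T]\times\R$. Let $t_0\ge\tau$ be minimal such that $\a=\a^*$ on $(t_0,T]\times\R$, and suppose $t_0>\tau$. Since $X_T-X_{t_0}$ is independent of $X_{t_0}$, as $t\uparrow t_0$ we have
\[
J^\a(t,x)-J^*(t,x)=\tfrac\gamma2|\a(t_0,x)-\a^*|^2(t_0-t)+o(t_0-t).
\]
Hence $\a(t_0,\cdot)=\a^*$, and $\a$ takes values in $K$ on $[t_0-\d,T]\times\R$ for small $\d$. The first part of the proof gives $\a=\a^*$ there, a contradiction.
\end{proof}

In the model of \cite{BMZ} the risk aversion at wealth $p>0$ is $\gamma/p$. Take $m=1$ and $\theta>0$, let $\a$ be the exposure per unit of wealth, and divide the cost by $p$, which changes no self's preferences:
\begin{equation}\label{MV2}
dP_s=\a(s,\log P_s)P_s(\theta\,ds+dW_s),\qquad J=\frac{\gamma}{2p^2}\Var_{t,p}(P_T)-\frac1p\E_{t,p}[P_T].
\end{equation}

\begin{prop}
In problem \eqref{MV2}, the equilibrium $\a^*=\a^*(t)$ of \cite{BMZ} is strictly dominated.
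\end{prop}
\begin{proof}
Let $x:=\log p$, $u:=\E_{t,p}[P_T]/p$ and $S:=\Var_{t,p}(P_T)/p^2$, so that $J=\frac\gamma2S-u$. Using $\Var_{t,p}(P_T)=\E_{t,p}\int_t^T\a^2P_s^2(u+\pa_xu)^2ds$, we find that $(u,J)$ solves \eqref{system} with $g=1$, $\psi=-1$ and
\begin{gather*}
b=\theta a+\tfrac32a^2,\qquad\sigma=a,\qquad c=2\theta a+a^2,\qquad f=\theta ay-a^2z,\\
\ell=(\theta a+a^2)y+a^2z+\tfrac\gamma2a^2(y+z)^2 .
\end{gather*}
For $u,S$ independent of $x$ we have $H=-\theta a(u-\gamma S)+\frac\gamma2a^2(S+u^2)$. So the equilibrium is given by
\[
\a^*=\frac{\theta(u-\gamma S)}{\gamma(S+u^2)},\qquad u'=-\theta\a^*u,\qquad S'=-2\theta\a^*S-(\a^*)^2(S+u^2),\qquad u(T)=1,\ S(T)=0 .
\]
These equations imply $(u-\gamma S)'=\theta^2S(u-\gamma S)/(S+u^2)$. Therefore $u-\gamma S>0$, $u\ge1$, $S\ge0$ and $0<\a^*\le\theta/\gamma$, and the solution exists on $[0,T]$. Assumption \ref{assum-standing} holds for a large compact interval $K\subset(0,\infty)$. Finally $A=(\a^*)^2(1+\gamma u)$, $\beta=A+\theta\a^*$ and $N=\theta u$. Thus Assumption \ref{assum-rank} holds and $\omega>1$ everywhere, and Theorem \ref{thm-two}(ii) applies.
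\end{proof}

\begin{rem}
Every $\omega\in C_b^\infty(Q;\R^d)$ occurs. In the proof of Proposition \ref{prop-regulator}, replace $\ell$ by $\frac12|a|^2+\tr z+\omega(t,x)\cdot y$. Then $\a^*=0$, $A=N=I_d$ and $\beta=\omega$. For example, if $e^U=(1+|x|^2)^{p/2}$ with $p\in\R$, then $\a^*$ is Pareto optimal exactly when $d+p\le2$. Note also that the condition for Pareto optimality in Theorem \ref{thm-two}(ii) survives small uniform perturbations of $\omega$, so in the scalar case it does not rely on any symmetry.
\end{rem}

\section{The Pareto optimality}\label{sect-optimal}

In this section Assumption \ref{assum-rank} is not used. The idea is to add up the gains of all selves with the weight $e^U$. The linear term $Dv$ in \eqref{G} then cancels, and a quadratic loss remains. Recurrence allows us to cut off this weight at a negligible cost.

Let $I=[t_1,t_0]\subset[0,T]$, $\d:=t_0-t_1$ and $\Lambda>0$. A smooth integrable function $\eta>0$ on $I\times\R^d$ is called a \emph{$\Lambda$-weight} if
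\[
|\nabla\eta|+|\nabla^2\eta|\le\Lambda\eta,\qquad\pa_t\eta\ge0,\qquad \pa_t\eta/\eta\ \mbox{ is bounded}.
\]
No constant below depends on the bound for $\pa_t\eta/\eta$. We denote $L:=L^{\a^*}$, $\cL:=\pa_t+L$, and
\[
\|\f\|^2:=\int_I\int|\f|^2\eta\,dxdt,\qquad\cE(\eta):=\int_I\int\frac{|A\nabla\eta-\beta\eta|^2}{\eta}\,dxdt .
\]
Since $\eta$ is integrable and $\log\eta$ is Lipschitz, $\big\||\f|_2\big\|<\infty$ for every $\f\in\cS$. This justifies the integrations by parts below.

\begin{lem}\label{lem-energy}
There exist $C,\d_0>0$, depending only on $\Lambda$ and $L$, such that for $\d\le\d_0$, every $\Lambda$-weight, and every $\f\in\cS$ with $\f(t_0,\cdot)=0$,
\[
\|\f\|+\|\nabla\f\|\le C\sqrt\d\,\|\cL\f\|,\qquad\|\nabla^2\f\|\le C\|\cL\f\| .
\]
\end{lem}
\begin{proof}
By cutoff and mollification we may assume that $\f$ is smooth with compact support. Let $\zeta$ be any such function with $\zeta(t_0,\cdot)=0$. Integration by parts, ellipticity and $|\nabla\eta|\le\Lambda\eta$ give $-2\int\zeta(L\zeta)\eta\,dx\ge\int(\frac\kappa2|\nabla\zeta|^2-C\zeta^2)\eta\,dx$. Since $\pa_t\eta\ge0$,
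\[
\frac d{dt}\int\zeta^2\eta\,dx\ge\int\Big(2\zeta\cL\zeta+\frac\kappa2|\nabla\zeta|^2-C\zeta^2\Big)\eta\,dx .
\]
Hence, for $t\in I$,
\begin{equation}\label{energy}
\int(\zeta^2\eta)(t,x)\,dx+\frac\kappa2\int_t^{t_0}\!\!\int|\nabla\zeta|^2\eta\le C\|\zeta\|^2-2\int_t^{t_0}\!\!\int\zeta(\cL\zeta)\eta .
\end{equation}
Put $F:=\cL\f$ and take $\zeta=\f$. Integrating \eqref{energy} in $t$ gives $\|\f\|^2\le\d(C\|\f\|^2+2\|\f\|\|F\|)$, so $\|\f\|\le4\d\|F\|$ for small $\d$. Then \eqref{energy} at $t=t_1$ gives $\|\nabla\f\|^2\le C\d\|F\|^2$.

Next take $\zeta=\pa_{x_j}\f$, for which $|\cL\zeta-\pa_{x_j}F|\le C(|\nabla\f|+|\nabla^2\f|)$. Integrating the term with $\pa_{x_j}F$ by parts in \eqref{energy} and summing over $j$, we get
\[
\|\nabla^2\f\|^2\le C\big(\|\nabla\f\|+\|\nabla^2\f\|\big)\big(\|F\|+\|\nabla\f\|\big).
\]
This implies the second estimate.
\end{proof}

\begin{prop}\label{prop-key}
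Let $\a\in\cA$ and $\tau<t_0\le T$. Suppose $J^\a\le J^*$ on $[\tau,t_0]\times\R^d$ and $\a=\a^*$ a.e. on $[t_0,T]\times\R^d$. Then for each $\Lambda$ there is $\d_1\in(0,t_0-\tau]$ such that, for all $\d\le\d_1$ and all $\Lambda$-weights $\eta$ on $[t_0-\d,t_0]\times\R^d$,
\[
\|\a-\a^*\|^2\le\cE(\eta).
\]
\end{prop}
\begin{proof}
Let $h,v,w,G$ be as in Section \ref{sect-criterion}. Then $v$ and $w$ vanish at $t_0$, and $w\le0$ on $I\times\R^d$. Constants may depend on $\a$ and $\Lambda$ but not on $\d$ or $\eta$, and $o(1)$ denotes a quantity tending to $0$ with $\d$, uniformly in $\eta$. Set $\iota:=1$ if $\sigma$ depends on the control, and $\iota:=0$ otherwise.

(i) We first show that
\begin{equation}\label{hsmall}
\iota\sup_{[t_1,t_0)\times\R^d}|h|=o(1).
\end{equation}
If $\iota=1$, then $h$ is uniformly continuous just before $t_0$, so $h(t,\cdot)$ converges uniformly to a continuous function $h_0$ as $t\uparrow t_0$. By \eqref{FK} and \eqref{Gshort},
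\[
0\ge\liminf_{t\uparrow t_0}\frac{w(t,x)}{t_0-t}\ge\kappa|h_0(x)|^2 .
\]
Thus $h_0=0$, which proves \eqref{hsmall}.

(ii) We next estimate $v$ and $w$. For $\f=v$ or $\f=w$,
\begin{equation}\label{Ldiff}
|(L^\a-L)\f|\le C|h|\big(|\nabla\f|+\iota|\nabla^2\f|\big).
\end{equation}
As $h$ is bounded, Lemma \ref{lem-energy} and \eqref{hsmall} give $\|(L^\a-L)\f\|+\big\||\f|_1\big\|\le o(1)\|\cL\f\|$. So \eqref{vw} yields $\|\cL v\|\le C\|h\|+o(1)\|\cL v\|$, and therefore $\big\||v|_1\big\|\le o(1)\|h\|$. By \eqref{G} we have $|G|\le C(|h|^2+|v|_1)$, so in the same way
\[
\|\cL w\|\le C\|G\|\le\Big(C\sup_{[t_1,t_0)\times\R^d}|h|+o(1)\Big)\|h\| .
\]
Using Lemma \ref{lem-energy} and \eqref{hsmall} again, we conclude that
\begin{equation}\label{small}
\big\||v|_1\big\|+\|\nabla w\|+\iota\|\nabla^2w\|\le o(1)\|h\| .
\end{equation}

(iii) We finally use the sign of $w$. Let $L^\dagger$ be the formal adjoint of $L$. There is $\lambda$, depending only on $\Lambda$ and the data, such that $|L^\dagger\eta|+|c^\a|\eta\le\lambda\eta$. The function $\tilde\eta:=e^{\lambda(t-t_1)}\eta$ then satisfies $\pa_t\tilde\eta-L^\dagger\tilde\eta-c^\a\tilde\eta\ge0$, and $\eta\le\tilde\eta\le2\eta$ for small $\d$. Since $w\le0$ and $w(t_0,\cdot)=0$,
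\[
-\int_I\int(\cL w+c^\a w)\tilde\eta=\int(w\tilde\eta)(t_1,x)\,dx+\int_I\int w\big(\pa_t\tilde\eta-L^\dagger\tilde\eta-c^\a\tilde\eta\big)\le0 .
\]
On the other hand, $-(\cL w+c^\a w)=G+(L^\a-L)w$. By \eqref{G}, \eqref{Ldiff}, \eqref{small} and the Cauchy--Schwarz inequality, we deduce
\[
\big(\kappa-o(1)\big)\|h\|^2\le-\int_I\int(Dv)\tilde\eta=\int_I\int v\cdot(A\nabla\tilde\eta-\beta\tilde\eta)\le2\|v\|\,\cE(\eta)^{1/2}\le o(1)\|h\|\,\cE(\eta)^{1/2}.
\]
This gives the result for small $\d$.
\end{proof}

\begin{prop}\label{prop-weights}
Suppose there is $\Lambda$ such that, for every sufficiently short interval $I$, there exist $\Lambda$-weights $\eta_j$ on $I\times\R^d$ with $\cE(\eta_j)\to0$ and $\liminf_j\eta_j>0$ at each point. Then $\a^*$ is strongly Pareto optimal.
\end{prop}
\begin{proof}
Let $J^\a\le J^*$ on $[\tau,T]\times\R^d$, and let $t_0\in[\tau,T]$ be minimal such that $\a=\a^*$ a.e. on $[t_0,T]\times\R^d$. If $t_0>\tau$, then Proposition \ref{prop-key} and Fatou's lemma give $\a=\a^*$ a.e. on $[t_0-\d,t_0]\times\R^d$ for some $\d>0$. This contradicts the minimality of $t_0$.
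\end{proof}

Given a potential $U$, fix $M>\sup|\nabla U|$ and let $k(x):=\exp(-M\sqrt{1+|x|^2})$. Then
\begin{equation}\label{kernel}
|\nabla^ik|\le C_i\,k\quad\mbox{for all }i\ge0,\qquad e^{U_0}*k\le Ce^{U_0}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
Take $\rho_j$ from \eqref{rec}, let $\lambda_0:=\sup|\pa_tU|$, and set
\[
\eta_j(t,x):=e^{\lambda_0t+U(t,x)}(\rho_j^2*k)(x).
\]
By \eqref{kernel} and the choice of $M$, these are $\Lambda$-weights on any interval, with $\Lambda$ independent of $j$. Also $\liminf_j\rho_j^2*k\ge\int k>0$. Since $A\nabla U=\beta$,
\[
A\nabla\eta_j-\beta\eta_j=e^{\lambda_0t+U}A\,\nabla(\rho_j^2*k),
\]
and $|\nabla(\rho_j^2*k)|^2\le4(\rho_j^2*k)(|\nabla\rho_j|^2*k)$ by the Cauchy--Schwarz inequality. As $U-U_0$ is bounded and $k$ is even,
\[
\cE(\eta_j)\le C\int\big(|\nabla\rho_j|^2*k\big)e^{U_0}dx=C\int|\nabla\rho_j|^2\big(e^{U_0}*k\big)dx\le C\int|\nabla\rho_j|^2e^{U_0}dx\to0 .
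\]
Now apply Proposition \ref{prop-weights}.
\end{proof}

\section{Non-optimality of the equilibrium}\label{sect-dominated}

From now on Assumption \ref{assum-rank} holds. To improve on $\a^*$ we first choose the perturbation of $u^*$, and then find the strategy which produces it.

\begin{lem}\label{lem-steer}
Let $v\in C_b^\infty(Q;\R^n)$ with $v(T,\cdot)=0$. For all small $\e>0$ there is $\a^\e\in\cA\cap C_b^\infty$ such that $u^{\a^\e}=u^*+\e v$ and, with $G^\e$ denoting the corresponding function $G$,
\[
|\a^\e-\a^*|\le C\e|v|_2,\qquad|G^\e-\e Dv|\le C\e^2|v|_2^2\qquad\mbox{on }Q .
\]
\end{lem}
\begin{proof}
For $\mu\in\R^n$, put $a:=\a^*+N^\top\mu$ and
\[
\Psi(t,x,\mu,\e):=(\pa_t+L^a)(u^*+\e v)+f\big(t,x,u^*+\e v,\nabla u^*+\e\nabla v,a\big).
\]
All derivatives of $\Psi$ are bounded for $|\mu|,|\e|\le1$. Moreover $|\Psi(t,x,0,\e)|\le C|\e||v|_2(t,x)$ and $\pa_\mu\Psi(t,x,0,0)=NN^\top\ge\kappa I_n$. So the implicit function theorem applies uniformly in $(t,x)$. For small $\e$ it gives $\mu^\e\in C_b^\infty$ with $\Psi(t,x,\mu^\e,\e)=0$ and $|\mu^\e|\le C\e|v|_2$. Then $\a^\e:=\a^*+N^\top\mu^\e$ takes values in $K$ for small $\e$, and $u^{\a^\e}=u^*+\e v$ by uniqueness. The last estimate follows from \eqref{G}.
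\end{proof}

\begin{prop}\label{prop-improve}
Let $v\in C_b^\infty(Q;\R^n)$ satisfy $v(T,\cdot)=0$, $v\not\equiv0$ and, for some $\kappa_1>0$,
\begin{equation}\label{Riccati}
Dv\le-\kappa_1|v|_2^2\qquad\mbox{on }Q .
\end{equation}
Then $\a^\e$ dominates $\a^*$ for all small $\e>0$. The domination is strict if $v(t,\cdot)\not\equiv0$ for every $t<T$.
\end{prop}
\begin{proof}
For small $\e$ we have $G^\e\le-\frac12\e\kappa_1|v|_2^2$, so $J^{\a^\e}\le J^*$ by \eqref{FK}. By ellipticity the law of $X_s$ has full support for $s>t$. Hence the inequality is strict at $(t,x)$ whenever $v\not\equiv0$ on $(t,T)\times\R^d$.
\end{proof}

For a vector field $V\in C_b^\infty(Q;\R^d)$, the function $v:=A(A^\top A)^{-1}V$ satisfies $A^\top v=V$, $Dv=\dv V+\omega\cdot V$ and $|v|_2\le C|V|_2$. So Proposition \ref{prop-improve} applies as soon as we find $V\not\equiv0$ with $V(T,\cdot)=0$ and, for some $\kappa_2>0$,
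\begin{equation}\label{RiccatiV}
\dv V+\omega\cdot V\le-\kappa_2|V|_2^2\qquad\mbox{on }Q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Since there is no potential, either $\beta^\perp:=\beta-A\omega$ or one of the functions $q:=\pa_{x_i}\omega_j-\pa_{x_j}\omega_i$ is nonzero throughout some nonempty open set $O\subset(0,T)\times\R^d$. Fix $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta\not\equiv0$.

In the first case let $v:=-\zeta^8\beta^\perp$. Since $A^\top\beta^\perp=0$, we have $Dv=-\zeta^8|\beta^\perp|^2$, while $|v|_2\le C\zeta^6$. Thus \eqref{Riccati} holds.

In the second case let $\f:=\zeta^8/q$ and
\[
V_i:=-(\pa_{x_j}+\omega_j)\f,\qquad V_j:=(\pa_{x_i}+\omega_i)\f,
\]
the other components of $V$ being zero. The commutator of $\pa_{x_i}+\omega_i$ and $\pa_{x_j}+\omega_j$ is multiplication by $q$. Hence $\dv V+\omega\cdot V=-q\f=-\zeta^8$, while $|V|_2\le C\zeta^5$. Thus \eqref{RiccatiV} holds.
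\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(ii)]
Take $\Phi$ from \eqref{trans}, and set
\[
F:=e^{U_0}\frac{\nabla\Phi}{1+\Phi},\qquad q:=|F|^2e^{-U_0}.
\]
Then $0<\int q\,dx<\infty$. For $0\le\zeta\in C_c^\infty(\R^d)$, by \eqref{trans},
\[
\int F\cdot\nabla\zeta\,dx=\int e^{U_0}\nabla\Phi\cdot\nabla\Big(\frac{\zeta}{1+\Phi}\Big)dx+\int q\zeta\,dx\ge\int q\zeta\,dx .
\]
That is, $\dv F\le-q$ weakly. In \eqref{RiccatiV} we must control derivatives as well, and for this we convolve with $k$. Let $E:=e^{-U_0}(q*k)$, which is finite and positive everywhere. By the Cauchy--Schwarz inequality and \eqref{kernel},
\[
(|F|*k)^2\le(q*k)\big(e^{U_0}*k\big)\le Ce^{2U_0}E .
\]
In particular $|F|*k$ is finite, so by a cutoff we may take $\zeta=k(x-\cdot)$ above. Thus $F*k$ is smooth, and
\begin{equation}\label{Fk}
\dv(F*k)\le-e^{U_0}E,\qquad|\nabla^i(F*k)|\le C_i\,e^{U_0}\sqrt E\quad\mbox{for all }i\ge0 .
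\end{equation}
Comparing these two inequalities gives $E\le C\sqrt E$, so $E$ is bounded. Now define
\[
V(t,x):=(T-t)^2e^{-U(t,x)}(F*k)(x).
\]
As $U$ is regular, $U-U_0$ is bounded and each derivative of $e^{-U}$ is bounded by a multiple of $e^{-U_0}$. By \eqref{Fk}, $V\in C_b^\infty$ and $|V|_2^2\le C(T-t)^2E$. Since $\omega=\nabla U$,
\[
\dv V+\omega\cdot V=(T-t)^2e^{-U}\dv(F*k)\le-C^{-1}(T-t)^2E .
\]
So \eqref{RiccatiV} holds and $V(t,\cdot)\not\equiv0$ for every $t<T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two}]
(i) By Theorem \ref{thm-main}(i) we may assume that there is a potential $U$. Its gradient $\omega$ is periodic, so $U=p(t)\cdot x+P(t,x)$ with $p,P$ smooth and $P$ periodic. If $p\not\equiv0$, let $V:=-(T-t)^2|p|^2e^{-P}p$. Then
\[
\dv V+\omega\cdot V=-(T-t)^2|p|^4e^{-P},\qquad|V|_2\le C(T-t)|p|^2,
\]
so \eqref{RiccatiV} holds and $\a^*$ is dominated. If $p\equiv0$, then $U$ is regular and bounded. By \eqref{rec} it is recurrent exactly when Brownian motion is, that is, when $d\le2$. We conclude by Theorem \ref{thm-main}(ii) and (iii).

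(ii) By continuity, $\omega$ has constant sign on each of $[0,T]\times[r_0,\infty)$ and $[0,T]\times(-\infty,-r_0]$. Suppose first that $x\omega<0$ on both sets. Then $U(t,x):=\int_0^x\omega(t,y)\,dy$ is a potential, and
\[
U\le C-\kappa_0|x|,\qquad|\pa_tU|+|U-U_0|\le C|x| .
\]
It need not be regular, so we freeze it in time far from the origin. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $j\ge1$ set
\[
U^j(t,x):=\chi(x/j)\,U(t,x)+\big(1-\chi(x/j)\big)U_0(x).
\]
The first two $x$-derivatives of $U^j$ are bounded uniformly in $j$. Moreover $U^j\le C-\kappa_0|x|$ and $|\pa_tU^j|\le C_1j$. Hence $\eta_j:=\exp\big(C_1j(t-t_1)+U^j\big)$ are $\Lambda$-weights on $I=[t_1,t_0]$, with $\Lambda$ independent of $j$ and $I$, and $\liminf_j\eta_j\ge e^U$. Since $A\nabla\eta_j=\beta\eta_j$ for $|x|\le j$,
\[
\cE(\eta_j)\le Ce^{C_1j\d}\int_{|x|\ge j}e^{-\kappa_0|x|}dx\to0\qquad\mbox{if }C_1\d<\kappa_0 .
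\]
By Proposition \ref{prop-weights}, $\a^*$ is strongly Pareto optimal.

In the remaining case we may assume, after reflecting $x$ if necessary, that $\omega\ge\kappa_0$ for $x\ge r_0$. Choose a smooth nondecreasing function $P(x)$ with $P'=\kappa_0+\sup|\omega|$ on $(-\infty,r_0]$ and $P=0$ on $[r_0+1,\infty)$. Then $P\le0$ and $P'+\omega\ge\kappa_0$ on $Q$. For $V:=-(T-t)^2e^{P}$ we have
\[
\pa_xV+\omega V\le-\kappa_0(T-t)^2e^{P},\qquad|V|_2^2\le C(T-t)^2e^{2P}\le C(T-t)^2e^{P}.
\]
So \eqref{RiccatiV} holds, and $\a^*$ is strictly dominated.
\end{proof}

\section{The time inconsistency}\label{sect-inconsistent}

An equilibrium could be Pareto optimal for the trivial reason that it is the unique optimal strategy of some self. We finally show that this does not happen under our rank conditions.

\begin{prop}
Let Assumptions \ref{assum-standing} and \ref{assum-rank} hold. For every $t<T$ and $x\in\R^d$ there is $\a\in\cA$ with $J(t,x,\a)<J(t,x,\a^*)$. In particular, if $\a^*$ is Pareto optimal, then no strategy is optimal for all selves.
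\end{prop}
\begin{proof}
Since $A(t,x)\ne0$, there is $v_0\in C_c^\infty(\R^d;\R^n)$ with $Dv_0(t,x)<0$. Let $X^*$ and $\Gamma^*$ correspond to $\a^*$. By continuity, $\E_{t,x}[\Gamma^*_s\,Dv_0(s,X^*_s)]<0$ for $s$ in some interval $(t,t+\d)\subset(t,T)$. Take $0\le\chi\in C_c^\infty((t,t+\d))$ with $\chi\not\equiv0$, and apply Lemma \ref{lem-steer} to $v(s,y):=\chi(s)v_0(y)$. As $\a^\e\to\a^*$ uniformly, \eqref{FK} and the stability of SDEs with Lipschitz coefficients give
\[
\lim_{\e\downarrow0}\frac1\e\big[J(t,x,\a^\e)-J(t,x,\a^*)\big]=\int_t^T\chi(s)\,\E_{t,x}\big[\Gamma^*_s\,Dv_0(s,X^*_s)\big]ds<0 .
\]
This proves the first claim. A strategy optimal for all selves would therefore dominate $\a^*$, which proves the second.
\end{proof}

\end{document}
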